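\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[letterpaper, margin=1in]{geometry}
\usepackage{indentfirst}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\RB}{\mathcal{R}_{\mathrm{BSC}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ev}{\mathrm{e}}
\newcommand{\od}{\mathrm{o}}
\DeclareMathOperator{\sech}{sech}

\title{On the Optimality of Symmetric Test Channels in the Distributed Information Bottleneck with Binary Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

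\maketitle

\begin{abstract}
In the distributed information bottleneck, or CEO problem under logarithmic loss, $L$ agents separately compress conditionally independent observations of a target. For binary observations with a symmetric law, the rate region is commonly evaluated with binary symmetric channels (BSCs) as test channels. We determine for which $L$ this restriction is always harmless. For $L=2$, time-sharing among BSCs attains the whole region, for every finite target and finite decoder side information such that the joint law is invariant under a global flip. For every $L \geq 3$ it does not, even when the agents observe a fair bit through identical BSCs with sufficiently small noise. In the latter model, at every noise level in $(0,1/2)$ and every common rate slightly below the noise entropy, BSCs lose a constant factor in distortion once $L$ is even and large. This factor can be made arbitrarily large by the choice of noise level and rate. The positive result rests on a curvature inequality between the even and odd parts of the entropy of two noisy bits.
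\end{abstract}

\section{Introduction}
\label{sec: introduction}

The distributed information bottleneck \cite{aguerri2021} extends the information bottleneck \cite{tishby1999} to several encoders. Agent $i \in [L] = \{1,\dots,L\}$ observes $X_i$ and describes it at rate $R_i$ to a decoder, which has side information $Z$ and wants to predict a target $Y$. The observations are conditionally independent given $(Y,Z)$. This is the CEO problem \cite{berger1996} under logarithmic loss. For finite alphabets, Courtade and Weissman \cite[Theorem~10]{courtade2014} found its rate--distortion region $\cR$, and U\u{g}ur, Estella Aguerri and Zaidi \cite{ugur2020} added the side information. The region consists of the nonnegative tuples $(R_1,\dots,R_L,D)$ such that
\begin{equation}
\label{eq: region}
    \sum_{i \in \cA} R_i + D \geq \sum_{i \in \cA} I(X_i;U_i|Y,Z,Q) + H(Y|U_{\cA^c},Z,Q), \quad \forall \cA \subseteq [L],
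\end{equation}
for some time-sharing variable $Q$, independent of the sources, and some test channels $P_{U_i|X_i,Q}$ acting independently.

To evaluate \eqref{eq: region}, one has to know which test channels are optimal. For jointly Gaussian sources, Gaussian test channels are optimal for any number of agents \cite{ugur2020}. For one agent with a binary observation and no side information, Tang and Chen \cite{tang2026} proved that a binary representation is optimal without any time-sharing. If that observation and the target form a doubly symmetric binary source, Mrs.\ Gerber's Lemma \cite{wyner1973} identifies the optimal test channel as a binary symmetric channel (BSC).

For several binary observations, binary $U_i$ suffice given $Q$ \cite{courtade2014}, so the remaining question is which binary channels to use. When the sources are symmetric, BSCs are the natural candidates. Nangir et al.\ \cite{nangir2018a, nangir2018b, nangir2019} analyzed the binary CEO problem and designed codes for it using the BSC test-channel model. To our knowledge, it has not been decided whether this model loses anything. Averaging over the symmetry does not settle the matter: flipping all test channels together leaves each of them asymmetric given $Q$, and flipping them independently changes their joint information about $Y$.

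The closest result concerns a different problem, the double-sided information bottleneck \cite{dikshtein2022}. For a doubly symmetric binary source $(X_1,X_2)$, Pichler \cite{pichler2026} recently proved the averaged BSC conjecture of \cite{pichler2022}: time-shared BSCs attain the convexified tradeoff between $I(U_1;U_2)$, $I(U_1;X_1)$ and $I(U_2;X_2)$. That statement involves no target and no side information, and it concerns two encoders.

In this paper we show that the answer for \eqref{eq: region} changes between two and three agents:

\begin{itemize}[leftmargin=*]
    \item For two binary observations, time-shared BSCs attain all of $\cR$, for all finite $Y$ and $Z$ such that the joint law is invariant under a global flip (Theorem \ref{thm: two}). This makes the region of the two-agent binary symmetric CEO problem explicit.
    \item For every $L \geq 3$ they do not, even if $Y$ is a fair bit, there is no side information, and all agents observe $Y$ through the same BSC with small noise (Theorem \ref{thm: three}).
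    \item In that model, BSCs fail at every noise level once $L$ is even and large, even at equal rates. The ratio of their distortion to the optimal one is not bounded by any universal constant (Theorem \ref{thm: many}).
\end{itemize}

The proofs run as follows. As in \cite{pichler2026}, we describe each test channel by its posterior bias and work with two-point biases. For two agents, we replace the test channels by BSCs with the same distributions of absolute bias, and use $Q$ to correlate the two absolute biases. The main step is a curvature inequality, valid for every joint law of two bits, which shows that this correlation can reproduce any effect of asymmetry. For three agents, we let two agents err mostly in the same direction, so that the third needs to guard against only one kind of error. For many agents, a small common asymmetry moves the lattice of log-likelihood ratios away from a tie, at a vanishing cost in rate.

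Section \ref{sec: setup} gives the model and the theorems, and Section \ref{sec: preliminaries} contains three lemmas. Sections \ref{sec: two}--\ref{sec: many} prove the theorems. Section \ref{sec: discussion} gives two further consequences and lists what remains open.

\section{Problem Setup and Main Results}
\label{sec: setup}

All alphabets are finite and all logarithms are natural. We write $h$ for the binary entropy function and $a * b = a(1-b) + b(1-a)$.

\begin{itemize}
    \item The observations $X_1,\dots,X_L$ take values in $\{-1,1\}$ and are conditionally independent given $(Y,Z)$.

    \item The source is \emph{symmetric} if there are permutations $y \mapsto \bar y$ and $z \mapsto \bar z$ such that
    \[
    P(-x_1,\dots,-x_L,\bar y,\bar z) = P(x_1,\dots,x_L,y,z).
    \]
    Each $X_i$ is then uniform. An example is given by one-bit sensors $X_i = \mathrm{sign}(Y+N_i)$, with a symmetric real $Y$ and independent symmetric continuous noises $N_i$.

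    \item The region $\RB \subseteq \cR$ is defined by \eqref{eq: region} with the restriction that every $P_{U_i|X_i,Q=q}$ is a BSC, with a crossover probability $d_i(q) \in [0,1/2]$.

    \item The \emph{standard model} with noise $\eps \in (0,1/2)$ has $Y$ uniform on $\{-1,1\}$, $Z$ constant, and every $P_{X_i|Y}$ a BSC with crossover probability $\eps$. In this model, $D_L(R)$ and $D_L^{\mathrm{BSC}}(R)$ are the infima of $D$ over the tuples $(R,\dots,R,D)$ in $\cR$ and in $\RB$, respectively.

    \item For $x \in \R$ and $p \in (0,1/2)$, let
    \[
    w(x) = \cosh(x) \, h\Big(\frac{1}{1+e^{2x}}\Big), \qquad
    \Gamma(p) = \frac{\sum_{k \text{ even}} w(k\ell)}{\sum_{k \text{ odd}} w(k\ell)}, \quad \text{where } \ell = \frac12 \log\frac{1-p}{p}
    \]
    and $k$ ranges over the integers.
\end{itemize}

\begin{theorem}
\label{thm: two}
Let $L = 2$ and let the source be symmetric. Then $\cR = \RB$, and time-sharing among at most four pairs of BSCs attains every point of $\cR$.
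\end{theorem}

For example, let $Y$ be a fair bit, let $Z$ be constant, and let $P_{X_i|Y}$ be a BSC with crossover probability $\eps_i$. Then a nonnegative triple $(R_1,R_2,D)$ is achievable if and only if there is a random pair $(d_1,d_2) \in [0,1/2]^2$, with at most four values, such that $p_i = \eps_i * d_i$ satisfy
\begin{align*}
    D & \geq \E\big[h(p_1) + h(p_2) - h(p_1 * p_2)\big], \\
    R_i + D & \geq \E\big[h(p_1) + h(p_2) - h(d_i)\big], \qquad i = 1,2, \\
    R_1 + R_2 + D & \geq \E\big[h(p_1) + h(p_2) - h(d_1) - h(d_2)\big] + \log 2.
\end{align*}

\begin{theorem}
\label{thm: three}
There is $\eps_0 > 0$ such that, in the standard model with any $\eps \in (0,\eps_0)$ and any $L \geq 3$, the region $\cR$ contains a point outside the closure of $\RB$.
\end{theorem}

\begin{theorem}
\label{thm: many}
Consider the standard model with any $\eps \in (0,1/2)$. For every sufficiently small $d^* > 0$, depending on $\eps$, the rate $R = h(\eps * d^*) - h(d^*)$ satisfies
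\[
\liminf_{L \to \infty, \ L \text{ even}} \frac{D_L^{\mathrm{BSC}}(R)}{D_L(R)} \geq \Gamma(\eps * d^*) > 1.
\]
Moreover, $\Gamma(p) \sim \dfrac{\log 2}{\sqrt{p} \, \log(1/p)}$ as $p \to 0$.
\end{theorem}

The rates in Theorem \ref{thm: many} fill an interval with right endpoint $h(\eps)$. As a numerical example, $\Gamma(0.01) \approx 1.38$.

\section{Preliminaries}
\label{sec: preliminaries}

\begin{lemma}[{Fenchel--Eggleston--Carath\'eodory theorem \cite[Appendix~A]{elgamal2011}}]
\label{lem: caratheodory}
    Every point in the convex hull of a connected compact subset of $\R^n$ is a convex combination of at most $n$ points of that subset.
\end{lemma}

The next lemma records the usual corner points of \eqref{eq: region}; see \cite{courtade2014}.

\begin{lemma}[Corner points]
\label{lem: corner}
    Let $Z$ and $Q$ be constant, and fix the test channels. Then
    \[
    R_i = I(X_i;U_i|Y) + I(Y;U_i|U_{[i-1]}), \qquad D = H(Y|U_{[L]})
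    \]
    satisfy \eqref{eq: region}, with equality for $\cA = \{k+1,\dots,L\}$, $0 \leq k \leq L$.
\end{lemma}

\begin{proof}
    For $i \notin \mathcal{B}$, conditional independence gives $I(Y;U_i|U_{\mathcal{B}}) = H(U_i|U_{\mathcal{B}}) - H(U_i|Y)$, which is nonincreasing in $\mathcal{B}$. Therefore
    \[
    \sum_{i \in \cA} I(Y;U_i|U_{[i-1]}) \geq \sum_{i \in \cA} I(Y;U_i|U_{[i-1] \cup \cA^c}) = H(Y|U_{\cA^c}) - D.
    \]
    If $\cA^c = [k]$, the two sums agree term by term.
\end{proof}

\begin{lemma}[Properties of $w$]
\label{lem: w}
    The function $w$ is smooth and even, and:
    \begin{enumerate}[label=(\alph*)]
        \item $0 < w(x) \leq (1+|x|) e^{-|x|}$;
        \item $|(\log w)'| \leq 1$ and $(\log w)'' \geq -1$;
        \item $\Gamma(p) > 1$ on $(0,1/2)$, and $\Gamma(p) \sim \log 2 / (\sqrt{p} \log(1/p))$ as $p \to 0$.
    \end{enumerate}
\end{lemma}

\begin{proof}
    We have
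    \[
    w(x) = \tfrac12 e^{x} \log(1+e^{-2x}) + \tfrac12 e^{-x} \log(1+e^{2x}) = \cosh x \, \log(2\cosh x) - x \sinh x.
    \]
    The first expression gives (a). Differentiating the second twice gives $w - w'' = \sech x$. This equation has only one bounded solution, so
    \[
    w(x) = \frac12 \int_{\R} e^{-|y|} \sech(x-y) \, dy.
    \]
    Now $|\sech'| \leq \sech$, and $x \mapsto e^{x^2/2} \sech(x-y)$ is log-convex. Both properties are preserved under mixtures, which proves (b).

    By the convolution formula, the Fourier transform of $w$ is
    \[
    \hat w(\xi) = \int_{\R} w(x) e^{-i\xi x} \, dx = \frac{\pi}{(1+\xi^2)\cosh(\pi\xi/2)} > 0.
    \]
    Both $w$ and $\hat w$ decay exponentially, so Poisson summation gives
    \[
    \sum_{k} (-1)^k w(k\ell) = \frac{1}{\ell} \sum_{k \text{ odd}} \hat w(\pi k/\ell) > 0,
    \]
    i.e., $\Gamma(p) > 1$. As $p \to 0$, part (a) shows that the numerator of $\Gamma(p)$ tends to $w(0) = \log 2$, and that the denominator is asymptotic to $2w(\ell) = h(p)/\sqrt{p(1-p)}$.
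\end{proof}

\section{Proof of Theorem \ref{thm: two}}
\label{sec: two}

Steps 1--4 prove the following proposition, which does not use conditional independence. Step 5 deduces the theorem.

\begin{proposition}[Symmetrization]
\label{prop: symmetrization}
    Let $(X_1,X_2,Y,Z)$ be symmetric, and let $U_1, U_2$ be the outputs of arbitrary test channels $P_{U_1|X_1}$, $P_{U_2|X_2}$. Then there is a time-sharing variable $Q$, selecting a pair of BSCs with outputs $\tilde U_1, \tilde U_2$, such that
    \[
    I(\tilde U_1;\tilde U_2|Z,Q) = I(U_1;U_2|Z)
    \]
    and $I(\tilde U_i;N|Q) = I(U_i;N)$ for $i = 1,2$ and each $N \in \{X_1, \, X_2, \, Z, \, (Y,Z)\}$.
\end{proposition}

\subsection{Step 1: Reduction to Bias Variables}

Discard output symbols of probability zero. Since $X_1$ and $X_2$ are uniform,
\[
P_{U_1|X_1}(u|x) = P_{U_1}(u)(1+s_u x), \qquad P_{U_2|X_2}(v|x) = P_{U_2}(v)(1+t_v x),
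\]
where $s_u = \E[X_1|U_1=u]$ and $t_v = \E[X_2|U_2=v]$. Let $S$ and $T$ be \emph{independent} random variables distributed as $s_{U_1}$ and $t_{U_2}$. They lie in $[-1,1]$ and have mean zero.

Let $\Phi(x) = x \log x$, with $\Phi(0) = 0$. For each $N$ in the proposition,
\[
I(U_1;N) = \E \, g_N(S), \qquad g_N(s) = \E \, \Phi\big(1 + s \, \E[X_1|N]\big).
\]
By symmetry, $\E[X_1|N]$ has the same law as its negative, so $g_N$ is even. Hence $I(U_1;N)$ depends only on the law of $|S|$. Likewise, $I(U_2;N)$ depends only on the law of $|T|$.

For a law $\pi$ on $\{-1,1\}^2$, define
\[
f_\pi(s,t) = \sum_{x_1,x_2} \pi(x_1,x_2)(1+sx_1)(1+tx_2).
\]
Let $\pi_z = P_{X_1X_2|Z=z}$, and put
\[
K(s,t) = \sum_z P_Z(z) \, \Phi\big(f_{\pi_z}(s,t)\big).
\]
We have $P_{U_1U_2|Z}(u,v|z) = P_{U_1}(u) P_{U_2}(v) f_{\pi_z}(s_u,t_v)$, with marginals $P_{U_1}(u) f_{\pi_z}(s_u,0)$ and $P_{U_2}(v) f_{\pi_z}(0,t_v)$. It follows that
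\[
I(U_1;U_2|Z) = \E K(S,T) - \E K(S,0) - \E K(0,T).
\]
Symmetry gives $K(-s,-t) = K(s,t)$. In particular, the last two terms depend only on the laws of $|S|$ and $|T|$.

For a function $F(s,t)$, define
\[
F_\ev(s,t) = \frac14 \sum_{\sigma,\tau = \pm 1} F(\sigma s,\tau t), \qquad
F_\od(s,t) = \frac14 \sum_{\sigma,\tau = \pm 1} \sigma\tau F(\sigma s,\tau t).
\]
The first is even in each variable and the second is odd in each variable. Because $K(-s,-t) = K(s,t)$, we have $K = K_\ev + K_\od$.

A BSC with crossover probability $(1-s)/2$ has bias $\pm s$ with equal probabilities. Suppose that $Q = (\tilde S,\tilde T) \in [0,1]^2$ selects the BSCs with crossover probabilities $(1-\tilde S)/2$ and $(1-\tilde T)/2$. Applying the formulas above for each value of $Q$, we see that the proposition holds as soon as
\begin{equation}
\label{eq: goal}
    \tilde S \stackrel{d}{=} |S|, \qquad \tilde T \stackrel{d}{=} |T|, \qquad \E K_\ev(\tilde S,\tilde T) = \E K(S,T).
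\end{equation}

\subsection{Step 2: Mixed Curvatures}

Fix a law $\pi$ and write
\[
f(s,t) = f_\pi(s,t) = 1 + \alpha s + \beta t + \gamma st, \qquad k = \Phi(f), \qquad \kappa = \gamma - \alpha\beta.
\]
Here $\alpha$, $\beta$ and $\gamma$ are the means of $X_1$, $X_2$ and $X_1X_2$ under $\pi$, so $\kappa$ is the covariance. We have $f > 0$ on $(-1,1)^2$. Using $\partial_s f \, \partial_t f = \gamma f - \kappa$, we obtain
\begin{align}
    \partial_s \partial_t k & = \gamma(2 + \log f) - \frac{\kappa}{f}, \label{eq: first derivative} \\
    (s\partial_s - 1)(t\partial_t - 1) k & = \log f - \frac{\kappa st}{f} - \alpha s - \beta t. \label{eq: second derivative}
\end{align}

For the rest of this step and the next, let $s,t \in (0,1)$. Put $f_{\sigma\tau} = f(\sigma s,\tau t)$ and
\[
r = \frac{f_{++}f_{--}}{f_{+-}f_{-+}}, \qquad m_\pm = \frac{1 \pm \gamma st}{2}.
\]
Then $f_{++} + f_{--} = 4m_+$, $f_{+-} + f_{-+} = 4m_-$, and $f_{++}f_{--} - f_{+-}f_{-+} = 4\kappa st$. Hence $r - 1$ has the sign of $\kappa$, and
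\begin{equation}
\label{eq: reciprocals}
    \kappa st \Big(\frac{1}{f_{++}} + \frac{1}{f_{--}}\Big) = m_+\Big(1 - \frac1r\Big), \qquad
    \kappa st \Big(\frac{1}{f_{+-}} + \frac{1}{f_{-+}}\Big) = m_-(r-1).
\end{equation}
Let $j(x) = x - 1 - \log x \geq 0$, and define
\[
A_+ = m_+ \, j(1/r), \qquad A_- = m_- \, j(r).
\]

Since $\partial_s\partial_t k_\ev = (\partial_s\partial_t k)_\od$ and $\gamma st = m_+ - m_-$, equations \eqref{eq: first derivative} and \eqref{eq: reciprocals} give
\begin{equation}
\label{eq: even curvature}
    4st \, \partial_s\partial_t k_\ev = (m_+ - m_-)\log r - m_+\Big(1 - \frac1r\Big) + m_-(r-1) = A_+ + A_-.
\end{equation}
The operator in \eqref{eq: second derivative} commutes with sign changes of $s$ and $t$, and it sends $F$ to $s^2t^2 \, \partial_s\partial_t (F/(st))$. Since $m_+ + m_- = 1$, we get
\begin{equation}
\label{eq: odd curvature}
    4s^2t^2 \, \partial_s\partial_t \frac{k_\od}{st} = \log r - m_+\Big(1 - \frac1r\Big) - m_-(r-1) = A_+ - A_-.
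\end{equation}

\subsection{Step 3: The Curvature Inequality}

\begin{lemma}
\label{lem: curvature}
    For every law $\pi$ on $\{-1,1\}^2$ and all $s,t \in (0,1)$,
    \[
    \Big| \partial_s\partial_t \frac{k_\od(s,t)}{st} \Big| \leq \partial_s\partial_t k_\ev(s,t).
    \]
\end{lemma}

\begin{proof}
    Let $\theta = (1+st)/(1-st)$. By \eqref{eq: even curvature} and \eqref{eq: odd curvature}, the claim is $|A_+ - A_-| \leq st(A_+ + A_-)$, that is, $A_- \leq \theta A_+$ and $A_+ \leq \theta A_-$. Replacing $X_2$ by $-X_2$ exchanges $m_+$ with $m_-$ and $r$ with $1/r$, and therefore $A_+$ with $A_-$. So it is enough to prove $A_- \leq \theta A_+$ for every $\pi$. Note that $m_- \leq \theta m_+$, because $|\gamma| \leq 1$.

    We first show that
    \begin{equation}
    \label{eq: odds ratio}
        m_- \, r \leq \theta m_+.
    \end{equation}
    An equivalent form is
    \[
    \frac{1}{f_{+-}} + \frac{1}{f_{-+}} \leq \theta \Big(\frac{1}{f_{++}} + \frac{1}{f_{--}}\Big).
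    \]
    Each $f_{\sigma\tau}$ is a linear form in $\pi$ with positive coefficients. The inequality therefore makes sense for all nonzero $\pi \in [0,\infty)^4$, and it is invariant under scaling. Fixing the values of $f_{++}$ and $f_{--}$ confines $\pi$ to a compact polytope whose vertices have at most two nonzero entries. On this polytope the right side is constant and the left side is convex. Hence it suffices to check \eqref{eq: odds ratio} for laws with at most two atoms.

    If such a law has $\kappa \leq 0$, then $r \leq 1$, and \eqref{eq: odds ratio} follows from $m_- \leq \theta m_+$. Otherwise its atoms are $(1,1)$ and $(-1,-1)$. Then $\gamma = 1$, $\alpha = \beta$ and $m_+ = \theta m_-$, and
    \[
    r = \frac{(1+st)^2 - \alpha^2(s+t)^2}{(1-st)^2 - \alpha^2(s-t)^2} \leq \theta^2,
    \qquad \text{because} \qquad \frac{|s-t|}{1-st} \leq \frac{s+t}{1+st}.
    \]
    This proves \eqref{eq: odds ratio}.

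    Now return to a general $\pi$. If $r \leq 1$, then $j(1/r) - j(r) = 1/r - r + 2\log r \geq 0$, so
    \[
    A_- \leq m_- \, j(1/r) \leq \theta A_+.
    \]
    If $r > 1$, then $r \, j(1/r) - j(r) = (r+1)\log r - 2(r-1) \geq 0$, so \eqref{eq: odds ratio} gives
    \[
    A_- \leq m_- \, r \, j(1/r) \leq \theta A_+. \qedhere
    \]
\end{proof}

For $0 < s_0 \leq s_1 \leq 1$ and $0 < t_0 \leq t_1 \leq 1$, write
\[
\Delta F = F(s_1,t_1) - F(s_1,t_0) - F(s_0,t_1) + F(s_0,t_0).
\]
Apply Lemma \ref{lem: curvature} to each $\pi_z$, average over $z$, and integrate over $[s_0,s_1] \times [t_0,t_1]$. This yields
\begin{equation}
\label{eq: rectangle}
    \Big| \Delta \frac{K_\od}{st} \Big| \leq \Delta K_\ev.
\end{equation}
The cases $s_1 = 1$ and $t_1 = 1$ follow from the continuity of $K$ on $[-1,1]^2$.

\subsection{Step 4: Construction of the Time-Sharing Variable}

The mean-zero laws on a given finite set form a polytope whose vertices have at most two atoms. Thus the laws of $S$ and $T$ are finite mixtures of mean-zero laws with at most two atoms. The quantity $\E K(S,T)$ is linear in each of the two laws. So if \eqref{eq: goal} can be met for each pair of components, the corresponding mixture of the solutions meets it for $(S,T)$. We may therefore assume that $S$ and $T$ each take at most two values.

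If $S = 0$ or $T = 0$ identically, then $K_\od(S,T) = 0$, and $(\tilde S,\tilde T) = (|S|,|T|)$ works. Otherwise there are $\sigma = \pm 1$ and $0 < s_0 \leq s_1 \leq 1$ such that
\[
P(S = \sigma s_1) = p, \qquad P(S = -\sigma s_0) = 1-p, \qquad p = \frac{s_0}{s_0+s_1} \leq \frac12.
\]
Describe $T$ in the same way by $\tau, t_0, t_1$ and $p' \leq 1/2$. Since $(1-p)s_0 = ps_1$, every odd function $g$ satisfies
\[
\E \, g(S) = \sigma p s_1 \Big(\frac{g(s_1)}{s_1} - \frac{g(s_0)}{s_0}\Big).
\]
Using this in both variables,
\[
\E K_\od(S,T) = \sigma\tau \, pp' \, s_1t_1 \, \Delta \frac{K_\od}{st}.
\]
By \eqref{eq: rectangle} and $s_1t_1 \leq 1$, there is $\mu \in [-pp',pp']$ with $\E K_\od(S,T) = \mu \, \Delta K_\ev$. Let $(\tilde S,\tilde T)$ have the following masses, added together if two points coincide:
\[
\begin{array}{c|cc}
 & t_1 & t_0 \\ \hline
s_1 & pp' + \mu & p(1-p') - \mu \\
s_0 & (1-p)p' - \mu & (1-p)(1-p') + \mu
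\end{array}
\]
They are nonnegative because $p,p' \leq 1/2$. The marginals are the laws of $|S|$ and $|T|$, and
\[
\E K_\ev(\tilde S,\tilde T) = \E K_\ev(S,T) + \mu \, \Delta K_\ev = \E K(S,T).
\]
This is \eqref{eq: goal}, so Proposition \ref{prop: symmetrization} is proved.

\subsection{Step 5: The Rate Region}

Take a point of $\cR$ and condition on one value of its time-sharing variable. The Markov structure and $I(U_1;U_2|Y,Z) = 0$ give
\begin{align*}
    I(X_i;U_i|Y,Z) & = I(U_i;X_i) - I(U_i;Y,Z), \\
    H(Y|U_i,Z) & = H(Y|Z) - I(U_i;Y,Z) + I(U_i;Z), \\
    H(Y|U_1,U_2,Z) & = H(Y|U_1,Z) + H(Y|U_2,Z) - H(Y|Z) + I(U_1;U_2|Z).
\end{align*}
By Proposition \ref{prop: symmetrization}, some mixture of BSC pairs has exactly the same four right-hand sides in \eqref{eq: region}. Doing this for every value of the time-sharing variable gives $\cR \subseteq \RB$.

For a single pair of BSCs, the four right-hand sides are continuous functions of $(d_1,d_2) \in [0,1/2]^2$. They trace a connected compact subset of $\R^4$, so four pairs suffice by Lemma \ref{lem: caratheodory}. \hfill $\blacksquare$

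\section{Proof of Theorem \ref{thm: three}}
\label{sec: three}

In this section and the next we work in the standard model. A binary test channel is given by its crossover pair $(d^+,d^-)$, where $d^\pm = P(U \neq X|X = \pm 1)$. Then
\begin{equation}
\label{eq: binary channel}
\begin{gathered}
    p^\pm := P(U \neq Y|Y = \pm 1) = d^\pm + \eps(1 - d^+ - d^-), \\
    I(X;U|Y) = \tfrac12 \big[h(p^+) - h(d^+)\big] + \tfrac12 \big[h(p^-) - h(d^-)\big].
\end{gathered}
\end{equation}
For a BSC with crossover probability $d$, the last quantity is $c(d) = h(\eps * d) - h(d)$.

Let $n = \log(1/\eps)$. Asymptotic notation in this section refers to $\eps \to 0$. We begin with $L = 3$ and separate the two regions by the affine function
\[
J = \tfrac56 D + \tfrac16 (R_3 + D) + (R_1 + R_2 + R_3 + D - \log 2).
\]
For fixed test channels, put $c_i = I(X_i;U_i|Y)$ and
\[
\Psi = \tfrac56 H(Y|U_1,U_2,U_3) + \tfrac16 H(Y|U_1,U_2) + c_1 + c_2 + \tfrac76 c_3.
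\]
The constraints \eqref{eq: region} for $\cA = \emptyset$, $\{3\}$ and $\{1,2,3\}$ show that $J$ is at least the average of $\Psi$ over $Q$. At the corner point of Lemma \ref{lem: corner}, $J = \Psi$.

\subsection{Step 1: A Lower Bound for BSCs}

Consider BSCs with crossover probabilities $d_i$. Let $p_i = \eps * d_i \in [\eps,1/2]$ and $a_i = \log\frac{1-p_i}{p_i} \geq 0$. As $\Psi$ is symmetric in the first two agents, assume $a_1 \geq a_2$. Concavity of $h$ and the bound $2d_ia_i \leq 2p_i\log(1/p_i) \leq 1$ give
\[
c_i \geq (p_i - d_i) \, h'(p_i) = \eps(1-2d_i)a_i \geq \eps(a_i - 1).
\]
On the event $U_1 \neq Y$, which has probability $p_1$, the log-likelihood ratio against the true $Y$ is at least $a_1 - a_2$ given $(U_1,U_2)$. Given all three outputs, it is at least $a_1 - a_2 - a_3$. Hence
\[
H(Y|U_1,U_2) \geq p_1 \log\big(1+e^{a_1-a_2}\big), \qquad
H(Y|U_1,U_2,U_3) \geq p_1 \log\big(1+e^{a_1-a_2-a_3}\big).
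\]

If $p_1 \geq 18\eps n$, then $\Psi \geq \frac16 p_1 \log 2 \geq 2\eps n$. Otherwise $a_1 \geq \log\frac{1}{2p_1} \geq n - \log(36n)$, and $p_1 \geq \eps$ gives
\[
\frac{\Psi}{\eps} \geq \tfrac56(a_1-a_2-a_3) + \tfrac16(a_1-a_2) + a_1 + a_2 + \tfrac76 a_3 - 4 \geq 2a_1 - 4.
\]
Averaging over $Q$, we conclude that on the closure of $\RB$,
\begin{equation}
\label{eq: BSC bound}
    J \geq \eps\big(2n - 2\log(36n) - 4\big) = (2 - o(1)) \, \eps n.
\end{equation}

\subsection{Step 2: An Asymmetric Scheme}

Give agents $1$ and $2$ the crossover pair $(0,\eps^{2/3})$, and agent $3$ the pair $(1/n,\eps^{1/3})$. For small $\eps$ we have $0 \leq p^\pm - d^\pm \leq \eps$. By concavity, $h(p^\pm) - h(d^\pm) \leq \eps\log(1/d^\pm)$ when $d^\pm > 0$. When $d^+ = 0$, we use $h(p^+) \leq h(\eps) \leq \eps(n+1)$. Thus \eqref{eq: binary channel} gives
\[
c_1 = c_2 \leq \big(\tfrac56 + o(1)\big)\eps n, \qquad c_3 \leq \big(\tfrac16 + o(1)\big)\eps n.
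\]
Also $p^+ \leq \eps$ and $p^- \leq 2\eps^{2/3}$ for agents $1$ and $2$, while $p^+ \leq 2/n$ and $p^- \leq 2\eps^{1/3}$ for agent $3$.

For any observation $V$,
\[
H(Y|V) = \frac12 \sum_v \eta\big(P_{V|Y}(v|1), P_{V|Y}(v|{-1})\big), \qquad \eta(x,y) = (x+y) \, h\Big(\frac{x}{x+y}\Big).
\]
The function $\eta$ is symmetric, nondecreasing in each argument, and at most $x + x\log(1+y/x)$.

An outcome with $U_1 = U_2$ has probability at most $4\eps^{4/3}$ under one of the two values of $Y$. It therefore contributes $o(\eps)$, whether or not $U_3$ is included in $V$. For $V = (U_1,U_2)$, each of the two outcomes with $U_1 \neq U_2$ contributes at most $\frac12\eta(\eps,2\eps^{2/3})$. Hence
\[
H(Y|U_1,U_2) \leq \tfrac13 \eps n + O(\eps).
\]
For $V = (U_1,U_2,U_3)$, an outcome with $U_1 \neq U_2$ contributes at most $\frac12\eta(\eps,4\eps)$ if $U_3 = 1$, and at most $\frac12\eta(2\eps/n,1)$ if $U_3 = -1$. Both bounds are $O(\eps)$, so $H(Y|U_1,U_2,U_3) = O(\eps)$.

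The corner point of these test channels therefore has
\[
J = \Psi \leq \Big(\frac{1}{18} + \frac53 + \frac{7}{36} + o(1)\Big)\eps n = \Big(\frac{23}{12} + o(1)\Big)\eps n,
\]
which violates \eqref{eq: BSC bound} for all $\eps$ below some $\eps_0 > 0$.

\subsection{Step 3: More Than Three Agents}

For $L > 3$, extend this point by $R_i = 0$ and constant $U_i$ for $i > 3$. The result lies in $\cR$. On the other hand, suppose $(R_1,\dots,R_L,D) \in \RB$. The constraints with $\cA \supseteq \{4,\dots,L\}$ show that $(R_1,R_2,R_3,D + \sum_{i>3}R_i)$ lies in the three-agent region $\RB$, so it satisfies \eqref{eq: BSC bound}. This closed condition excludes the extended point. \hfill $\blacksquare$

\section{Proof of Theorem \ref{thm: many}}
\label{sec: many}

The statements about $\Gamma$ are Lemma \ref{lem: w}(c), so it remains to compare the two distortions. Here $\eps$ is fixed and $L$ is even.

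\subsection{Step 1: A Formula for the Distortion}

For a binary test channel as in \eqref{eq: binary channel}, with $p^\pm \in (0,1)$, let
\[
B = \sqrt{(1-p^+)p^-} + \sqrt{p^+(1-p^-)}, \qquad
x^+ = \frac12\log\frac{1-p^+}{p^-}, \qquad x^- = \frac12\log\frac{p^+}{1-p^-}.
\]
Let $\xi$ equal $x^+$ or $x^-$, with probabilities proportional to the first and second terms of $B$. For $L$ such channels, take the variables $\xi_i$ independent. The identity $\frac12\eta(x,y) = \sqrt{xy} \; w\big(\frac12\log\frac{x}{y}\big)$ gives
\begin{equation}
\label{eq: tilted}
    H(Y|U_{[L]}) = \Big(\prod_{i=1}^L B_i\Big) \, \E \, w(\xi_1 + \dots + \xi_L).
\end{equation}
For a BSC with crossover probability $d$, we have $B = e^{b(d)}$, and $\xi = \pm\ell(d)$ with equal probabilities, where
\[
b(d) = \tfrac12\log\big(4p(1-p)\big), \qquad \ell(d) = \tfrac12\log\tfrac{1-p}{p}, \qquad p = \eps * d.
\]
Both functions are smooth on $[0,1/2]$, and $b' > 0 > c'$ on $(0,1/2)$. For $d^* \in (0,1/2)$, so that $R = c(d^*)$, set
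\[
\ell^* = \ell(d^*), \qquad \lambda = -\frac{b'(d^*)}{c'(d^*)} > 0, \qquad H_L = 2^{\lambda} e^{Lb(d^*)} \sqrt{\frac{2}{\pi L}},
\]
and
\[
G_0 = \sum_k w(2k\ell^*), \qquad G_1 = \sum_k w\big((2k+1)\ell^*\big).
\]
Then $G_0/G_1 = \Gamma(\eps * d^*)$, and $H_L \to 0$ because $b(d^*) < 0$.

\subsection{Step 2: Shifting the Lattice}

We show that
\begin{equation}
\label{eq: upper}
    \limsup_L D_L(R)/H_L \leq G_1.
\end{equation}
Give every agent the crossover pair $(d^* + u/L, \, d^* + v/L)$, for constants $u$ and $v$. Near $(d^*,d^*)$, both $I(X;U|Y)$ and $\log B$ are smooth symmetric functions of the crossover pair. To first order they therefore depend only on $u+v$. Fix $\delta > 0$ and take $(u+v)/2 = (\log 2 + \delta)/|c'(d^*)|$. Then
\[
L \, I(X;U|Y) = LR - \log 2 - \delta + o(1), \qquad L\log B = Lb(d^*) + \lambda(\log 2 + \delta) + o(1).
\]
Average the corner point of Lemma \ref{lem: corner} over all orderings of the agents. The average still satisfies \eqref{eq: region}, and its rates all equal $I(X;U|Y) + I(Y;U_{[L]})/L$. This is at most $R$ for large $L$, so $D_L(R) \leq H(Y|U_{[L]})$.

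We are still free to choose $u-v$. Let $p^* = \eps * d^*$. Since $p^+ - p^- = (u-v)/L$,
\[
\frac{L}{2}(x^+ + x^-) = \frac{L}{4}\log\frac{p^+(1-p^+)}{p^-(1-p^-)} \longrightarrow \frac{(u-v)(1-2p^*)}{4p^*(1-p^*)}.
\]
Choose $u-v$ so that this limit is $\ell^*$. If $L/2 + k$ of the $\xi_i$ equal $x^+$, then
\[
\xi_1 + \dots + \xi_L = \frac{L}{2}(x^+ + x^-) + k(x^+ - x^-) \longrightarrow (2k+1)\ell^*.
\]
As $P(\xi = x^+) = \frac12 + O(1/L)$, this event has probability at most $\sqrt{2/(\pi L)} \, e^{O(|k|/L)}$, uniformly in $k$. By Lemma \ref{lem: w}(a), dominated convergence applies to the sum over $k$, and \eqref{eq: tilted} gives
\[
\limsup_L H(Y|U_{[L]})/H_L \leq e^{\lambda\delta} G_1.
\]
Letting $\delta \to 0$ proves \eqref{eq: upper}.

\subsection{Step 3: A Single-Agent Inequality}

Agents using BSCs may choose unequal crossover probabilities. The following lemma will show that this does not help. Define
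\[
\chi(d) = b(d) - 2\big(\ell(d) - \ell^*\big)^2.
\]

\begin{lemma}
\label{lem: single agent}
    There is $d_0 \in (0,1/2)$ such that, for every sufficiently small $d^* > 0$,
    \[
    \chi\big(\min\{d,d_0\}\big) + \lambda c(d) \geq b(d^*) + \lambda c(d^*), \quad \forall d \in [0,1/2].
    \]
\end{lemma}

\begin{proof}
    We have $b'(0) > 0$, and $c''(d) = 1/d + O(1)$ as $d \to 0$. So we can fix $d_0, \nu, C > 0$ such that
    \[
    \chi'(d) \geq \nu, \qquad |\chi''(d)| \leq C, \qquad c''(d) \geq \frac{1}{2d}, \qquad \forall d, d^* \in (0,d_0].
    \]
    Moreover, $c'(d) \geq -\log(1/d)$, and $c'(d) \to -\infty$ as $d \to 0$. Hence $\lambda \to 0$ as $d^* \to 0$, while $\lambda \geq \nu/\log(1/d^*)$. For small $d^*$, the number $\bar d = \lambda/(2C)$ therefore satisfies $d^* < \bar d < d_0$.

    The function $\chi + \lambda c$ is convex on $[0,\bar d]$, and its derivative vanishes at $d^*$. On $[\bar d,d_0]$ its derivative is at least $\nu - \lambda\log(2C/\lambda)$, which is positive for small $d^*$. Thus $d^*$ minimizes it on $[0,d_0]$, which is the claim for $d \leq d_0$.

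    For $d > d_0$, the left side of the claim is at least $\chi(d_0) \geq b(d^*) + \nu(d_0 - d^*)$. This exceeds the right side for small $d^*$, since $\lambda c(d^*) \leq \lambda \log 2 \to 0$.
\end{proof}

\subsection{Step 4: A Lower Bound for BSCs}

Fix $d^*$ as in Lemma \ref{lem: single agent}. Let $H(\mathbf{d})$ denote $H(Y|U_{[L]})$ for BSCs with crossover probabilities $\mathbf{d} = (d_1,\dots,d_L)$. Put $\hat d_i = \min\{d_i,d_0\}$ and $\zeta_i = \ell(\hat d_i) - \ell^*$. By data processing and \eqref{eq: tilted},
\begin{equation}
\label{eq: truncated}
    H(\mathbf{d}) \geq H(\hat{\mathbf{d}}) = e^{\sum_i b(\hat d_i)} \, \E \, w\Big(\ell^* \sum_i \sigma_i + \Xi\Big), \qquad \Xi = \sum_i \sigma_i\zeta_i,
\end{equation}
where the $\sigma_i$ are independent uniform signs.

For $4k^2 \leq L$, let $\E_k$ be the expectation given $\sum_i \sigma_i = 2k$. Then $\E_k \sigma_i = 2k/L$, and for $i \neq i'$,
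\[
\rho := \E_k \, \sigma_i\sigma_{i'} = \frac{4k^2 - L}{L(L-1)} \in [-1,0].
\]
With $\|\zeta\|$ the Euclidean norm, it follows that
\[
|\E_k \Xi| \leq \frac{2|k|}{\sqrt{L}}\|\zeta\| \leq \frac{k^2}{L} + \|\zeta\|^2, \qquad
\E_k \Xi^2 = (1-\rho)\|\zeta\|^2 + \rho\Big(\sum_i \zeta_i\Big)^2 \leq 2\|\zeta\|^2.
\]
Jensen's inequality and Lemma \ref{lem: w}(b) now give
\begin{align*}
\log \E_k \, w(2k\ell^* + \Xi) & \geq \log w(2k\ell^*) - |\E_k\Xi| - \tfrac12\E_k\Xi^2 \\
& \geq \log w(2k\ell^*) - \frac{k^2}{L} - 2\|\zeta\|^2.
\end{align*}
For each fixed $k$, we have $P(\sum_i \sigma_i = 2k) \sim \sqrt{2/(\pi L)}$. Summing over $k$ shows that the expectation in \eqref{eq: truncated} is at least
\[
(1 - o(1)) \sqrt{\frac{2}{\pi L}} \; G_0 \, e^{-2\|\zeta\|^2},
\]
where the $o(1)$ term does not depend on $\mathbf{d}$. Since $\sum_i b(\hat d_i) - 2\|\zeta\|^2 = \sum_i \chi(\hat d_i)$, Lemma \ref{lem: single agent} yields, uniformly in $\mathbf{d}$,
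\begin{equation}
\label{eq: log bound}
    \log H(\mathbf{d}) \geq \log(G_0H_L) + \lambda\Big(LR - \log 2 - \sum_i c(d_i)\Big) - o(1).
\end{equation}

Now let $(R,\dots,R,D) \in \RB$, so that $\mathbf{d}$ is a function of $Q$. The constraints for $\cA = \emptyset$ and $\cA = [L]$ read
\[
D \geq \E H(\mathbf{d}), \qquad LR - \log 2 - \E\sum_i c(d_i) \geq -D.
\]
Averaging \eqref{eq: log bound} over $Q$ and using Jensen's inequality, we get $De^{\lambda D} \geq (1-o(1)) \, G_0H_L$. Because $H_L \to 0$, this implies
\[
\liminf_L D_L^{\mathrm{BSC}}(R)/H_L \geq G_0.
\]
Together with \eqref{eq: upper}, this proves Theorem \ref{thm: many}. \hfill $\blacksquare$

\section{Discussion and Conclusion}
\label{sec: discussion}

For $L \geq 2$ agents with binary observations, time-shared BSCs attain the region \eqref{eq: region} for every symmetric source if and only if $L = 2$. This differs from the Gaussian problem, where Gaussian test channels suffice for all $L$. Larger symmetric output alphabets do not remove the loss: an output-symmetric binary-input channel is a mixture of BSCs whose index is visible at the output, and that index can be absorbed into $Q$.

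The symmetrization argument has two further consequences:

\begin{itemize}[leftmargin=*]
    \item \emph{Two-encoder source coding.} Suppose the decoder reconstructs both $X_1$ and $X_2$ under logarithmic loss. By \cite{courtade2014}, the region is given by
    \begin{gather*}
    R_1 \geq I(X_1;U_1|U_2,Q), \qquad R_2 \geq I(X_2;U_2|U_1,Q), \\
    R_1 + R_2 \geq I(X_1,X_2;U_1,U_2|Q), \qquad D_i \geq H(X_i|U_1,U_2,Q).
    \end{gather*}
    Each right-hand side is an affine function of the quantities $I(U_i;X_{i'}|Q)$ and $I(U_1;U_2|Q)$. For a doubly symmetric binary source, Proposition \ref{prop: symmetrization} with constant $Y$ and $Z$ therefore shows that time-shared BSCs attain this region too. The same special case recovers Pichler's averaged BSC theorem \cite{pichler2026}.

    \item \emph{Asymmetry needs three participants.} In Step 4 of Section \ref{sec: two}, take $\mu = -pp'$. The resulting $Q$ does not depend on $Z$, and it gives $I(\tilde U_1;\tilde U_2|Z,Q) \leq I(U_1;U_2|Z)$ for every symmetric side information at once. Outputs of other agents who use BSCs can be included in $Z$. Hence, for a symmetric source and any $L$, a scheme in which at most two test channels are not BSCs achieves only points of $\RB$.
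\end{itemize}

The second point also shows where the proof stops. If a third test channel is asymmetric, its output is no longer symmetric side information. The kernel $K$ can then have components that are odd in just one variable, and Lemma \ref{lem: curvature} does not control them.

Our counterexamples are asymptotic, and they occur at small distortion. We have not computed $\eps_0$, and in Theorem \ref{thm: many} both distortions decay exponentially in $L$. It remains open how large the additive loss of BSCs can be, and whether BSCs are optimal in the standard model for an odd number of agents with equal rates.

\end{document}
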